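# Is Identifiable Spurious Correlation Removal Always Statistically Learnable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian multi-environment model can determine its invariant subspace uniquely and still defeat every estimator. We construct an identifiable four-environment instance in dimension $d$ with bounded condition numbers, constant diversity and $O(\log d)$-bit parameters. Distinguishing it from another identifiable instance, whose invariant subspace and predictor are far away, takes $\exp(\exp(\Omega(d^2/\log d)))$ samples. More generally, the local minimax squared error at an identifiable instance is $\Theta(n^{-1/\alpha})$ for a rational exponent $\alpha$. For a $k$-dimensional invariant subspace, the largest possible $\alpha$ is exactly $2$ with two environments and exactly $\max\{2,4\min(k,d-k-1)\}$ with three. With four or more environments and $k=\lfloor d/2\rfloor$, it lies between $\exp(\Omega(d^2/\log d))$ and $\exp(O(d^2))$. All results are unconditional.

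## 1 Introduction

Invariant learning compares environments in order to discard features whose relation to the label is unstable (Arjovsky et al., 2019). Much of its theory asks when the population distributions determine the stable features (Rosenfeld et al., 2021; Wang et al., 2022). Zhou et al. (2026) go beyond identifiability in two ways. They give a conditional computational barrier, and they obtain a squared error of order $1/n$ for Gaussian instances whose invariance gap has quadratic curvature. They assume this curvature rather than derive it. We ask what identifiability alone guarantees: how flat can the invariance conditions be around their unique solution?

They can be flat enough to rule out learning even with unlimited computation. Four Gaussian environments can encode a finite automaton so that the order of flatness is at least the length of the shortest well-bracketed word it accepts. This gives a doubly exponential sample lower bound (Theorem 3.6).

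Four is the smallest number of environments that permits exponential flatness. With two or three, we find the worst exponent exactly for every $d$ and $k$ (Theorem 5.4).

| Environments | Dimensions | Largest $\alpha$ in the rate $n^{-1/\alpha}$ |
|---|---|---|
| 2 | all $1\le k<d$ | $2$ |
| 3 | all $1\le k<d$ | $\max\{2,\,4\min(k,d-k-1)\}$ |
| 4 or more | $k=\lfloor d/2\rfloor$ | between $e^{\Omega(d^2/\log d)}$ and $e^{O(d^2)}$ |

*Table 1: Worst exponents among identifiable Gaussian instances.*

The paper has three parts. Section 3 builds the hard instances. Section 4 converts flatness into a minimax rate by a standard modulus argument. Section 5 proves a sharp error bound for pairs of real quadratic forms, which settles the three-environment case.

## 2 Problem Formulation

We use the Gaussian model of Zhou et al. (2026, Assumption 2.2). Fix $1\le k<d$ and $m\ge2$ environments. Write $P_V$ for the orthogonal projector onto $V\in\mathrm{Gr}(k,d)$, and $\operatorname{dist}(V,V')=\|P_V-P_{V'}\|_F$. Unmarked matrix norms are operator norms.

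**Definition 2.1 (Gaussian SC Instance).** In environment $e$, let $(X,Y)\sim\mathcal N(\mu_e,\Gamma_e)$ on $\mathbb R^d\times\mathbb R$, with $\Gamma_e\succ0$. Collect these parameters in a Euclidean vector $\theta$. A subspace $V$ is *invariant* if the law of $(P_VX,Y)$ does not depend on $e$.

A *spurious correlation (SC) instance* is a pair $(\theta,V)$ in which $V\in\mathrm{Gr}(k,d)$ is invariant and the law of $X$ varies with $e$. It is *identifiable* if no other $k$-dimensional subspace is invariant. Its *invariant predictor* is the coefficient vector in $V$ of the regression of $Y$ on $P_VX$.

**Definition 2.2 (Flatness Exponent).** With $\tilde P_V=\operatorname{diag}(P_V,1)$, define the residual $\rho_\theta(V)\ge0$ by
$$
\rho_\theta(V)^2=\sum_{e=2}^m\Big(\|\tilde P_V(\mu_e-\mu_1)\|^2+\|\tilde P_V(\Gamma_e-\Gamma_1)\tilde P_V\|_F^2\Big).
$$
It vanishes exactly when $V$ is invariant. The *flatness exponent* $\alpha$ of an identifiable instance $(\theta_0,V_0)$ is the infimum of all $\beta>0$ such that, for some $C$,
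$$
\operatorname{dist}(V,V_0)^\beta\le C\rho_{\theta_0}(V)\qquad\text{for all }V\in\mathrm{Gr}(k,d).
$$
This is a Łojasiewicz exponent. Let $\alpha_m(d,k)$ be its supremum over identifiable instances with $m$ environments.

**Remark 2.3 (Relation to the invariance gap).** The gap $\mathcal I_{\rm gap}(V)$ of Zhou et al. is the largest expected KL divergence between two environments' laws of $Y$ given $P_VX$. The chain rule gives $\mathcal I_{\rm gap}\le C\rho^2$, so their curvature assumption implies $\alpha=1$.

That assumption cannot hold when $m<d-k$. In that case a continuum of $k$-dimensional subspaces is orthogonal to all the vectors $\operatorname{Cov}_e(X,Y)$. Each has zero gap, because $Y$ is then independent of $P_VX$ and has a common law. We therefore use $\rho$, which tests all the invariance that the Gaussian model postulates.

A subspace is *isotropic* for a family of quadratic forms if they all vanish on it. We identify forms with symmetric matrices.

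**Construction 2.4 (Instances from Quadratic Forms).** Suppose that $Q_1,\dots,Q_{m-1}$ have a unique isotropic $k$-dimensional subspace $V_0\subset\mathbb R^d$. Choose $w\in V_0$ with $\|w\|\le1$ and an integer $b\ge8\max_i\|Q_i\|$. Set $Q_0=0$ and
$$
\mu_e=0,\qquad \Gamma_e=\begin{pmatrix}I+Q_{e-1}/b&w\\w^\top&2\end{pmatrix}.
$$
Each $\Gamma_e$ has spectrum in $[1/4,3]$, and $\rho(V)^2=b^{-2}\sum_i\|P_VQ_iP_V\|_F^2$. The instance is therefore identifiable. In environment 1, the regression of $Y$ on $P_VX$ has coefficient $P_Vw$ for every $V$.

**Goal and metrics.** An estimator sees $n$ independent samples from each environment. Its benchmark at $\theta_0$ is the local minimax risk
$$
\mathcal R_n(\theta_0)=\inf_{\hat V}\ \sup_{(\theta,V):\ \|\theta-\theta_0\|\le n^{-1/2}}\mathbb E_\theta\operatorname{dist}(\hat V,V)^2,
$$
where the supremum is over SC instances. We also track the diversity $\gamma$ of Zhou et al. In orthonormal coordinates $X_{{\rm sp},j}$ on $V^\perp$,
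$$
\gamma^2=\mathbb E\max_{j,e,e'}\big(\mathbb E_e[X_{{\rm sp},j}\mid P_VX]-\mathbb E_{e'}[X_{{\rm sp},j}\mid P_VX]\big)^2 .
$$

## 3 The Identifiability–Learnability Gap

We first find a bounded number of matrix equations with a unique but very flat solution. We then realize them by three quadratic forms. Constants in this section are absolute.

### 3.1 A Shortest-Word Primitive

A *Dyck word* is a correctly matched word over two kinds of brackets.

**Theorem 3.1 (Pierre, 1992).** There is $c>0$ such that, for all large $s$, some nondeterministic automaton with $s$ states accepts a Dyck word but accepts none of length less than $\exp(cs^2/\log s)$.

**Lemma 3.2 (A Flat Matrix System).** There are constants $q,r,C$ with the following property. Suppose that the shortest Dyck word accepted by an $s$-state automaton has length $\ell\ge2$. Then there are matrices $A_j,B_j,D_j\in\mathbb R^{s\times rs}$, $1\le j\le q$, with norms at most $C$ and entries in $(16s)^{-1}\mathbb Z$, such that the maps
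$$
E_j(Z)=(I+A_jZ)^\top B_jZ-(D_jZ)^\top,\qquad Z\in\mathbb R^{rs\times s},
$$
satisfy:

1. if $\|Z\|\le1$ and every $E_j(Z)=0$, then $Z=0$;
2. for each $t\in[0,1]$ there is $Z(t)$ with top block $tI_s$ such that $\|Z(t)\|\le Ct$ and every $\|E_j(Z(t))\|\le t^\ell$.

The equations describe the generating series of the Dyck words read by the automaton; see Appendix C.1.

### 3.2 Embedding into Four-Environment SC Instances

The embedding must have dimension $O(s)$ and must create no additional solution anywhere on the Grassmannian. Call a coordinate *idle* if it appears in none of the forms.

**Construction 3.3 (Hard SC Family).** Take coordinates
$$
x_0\in\mathbb R^s,\qquad y_0=(\tau,z,h)\in\mathbb R^s\times\mathbb R^{rs}\times\mathbb R^{s'},\qquad x_l,y_l\in\mathbb R^{2s}\quad(1\le l\le2q),
$$
where $s'\ge s$, together with $k_0\ge0$ idle coordinates. Put $f_j=(x_0+A_jz,\,D_jz)$ and $f_j'=(B_jz,\,-x_0)$. Define
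$$
Q_1=\sum_{l=0}^{2q}\big(\|y_l\|^2-\|x_l\|^2\big),\qquad Q_2=\sum_{l=0}^{2q}l\big(\|y_l\|^2-\|x_l\|^2\big),
$$
$$
\begin{aligned}
Q_3={}&\|h\|^2+\|x_0-\tau\|^2-\|z\|^2\\
&+2\sum_{j=1}^q\Big(\langle y_{2j-1}-x_{2j-1},f_j\rangle+\langle y_{2j}+x_{2j},f_j'\rangle+\langle y_{2j-1},y_{2j}\rangle-\langle x_{2j-1},x_{2j}\rangle\Big).
\end{aligned}
$$
Set $k=(4q+1)s+k_0$, so that $d-k=(4q+r+1)s+s'$. Let $w$ have $x_0=\tau=e_1/2$ and all other coordinates zero.

The first form makes an isotropic subspace the graph of an isometry. The second makes that isometry block diagonal. The third imposes the equations $E_j=0$, using two orthogonal blocks for each.

**Lemma 3.4 (Unique but Flat).** These forms have a unique isotropic $k$-dimensional subspace $V_0$, and $w\in V_0$. There is a constant $t_0\in(0,1/2]$ such that, for $0<t\le t_0$, some $V(t)\in\mathrm{Gr}(k,d)$ is isotropic for $Q_1,Q_2$ and satisfies
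$$
\|P_{V(t)}Q_3P_{V(t)}\|_F\le C\sqrt s\,t^\ell,\qquad \operatorname{dist}(V(t),V_0)^2\ge\frac{st^2}{2},\qquad\|P_{V(t)}w-w\|\ge\frac t4 .
$$

Appendix C.2 contains the proof.

### 3.3 Identifiability vs. Sample Complexity

**Theorem 3.5 (Flatness with Four or More Environments).** Let $m\ge4$, and let $p=\min(k,d-k)$ be sufficiently large. Then
$$
\exp(cp^2/\log p)\ \le\ \alpha_m(d,k)\ \le\ \tfrac12\big(3^{k(d-k)}+1\big).
$$

The upper bound is a direct consequence of a theorem of Gwoździewicz (1999). It shows that for $k=\lfloor d/2\rfloor$, four environments already attain the largest possible $\log\alpha$ up to a factor $O(\log d)$.

**Theorem 3.6 (Identifiability–Learnability Gap).** For all large $d$ and $k=\lfloor d/2\rfloor$, there are two identifiable four-environment instances $(\theta_0,V_0)$ and $(\theta_1,V_1)$ such that:

- (a) both have all covariance eigenvalues in $[1/5,4]$ and diversity $\gamma\ge c$;
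- (b) the entries of $\theta_0$ are rational, with a common denominator at most $Cd$;
- (c) $\operatorname{dist}(V_0,V_1)^2\ge cd$, and the two invariant predictors are at distance at least $c$;
- (d) for every $n\le\exp(\exp(cd^2/\log d))$, the two laws of the data are within $1/10$ in total variation.

At these sample sizes, every estimator therefore has mean squared subspace error $\Omega(d)$ on one of the two instances. Every estimator of the predictor likewise has mean squared error $\Omega(1)$ on one of them. Both theorems are proved in Appendix C.4.

**Remark 3.7 (No tiny parameter).** One can make estimation arbitrarily hard by breaking a tie between two invariant subspaces with a tiny parameter. Part (b) excludes this explanation for $\theta_0$. We make no claim about the bit length of $\theta_1$.

## 4 Minimax Rates Without Curvature

A subspace with a small residual is exactly invariant for a nearby instance. This is why flatness determines the rate.

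**Lemma 4.1 (Nearby Instances).** Let $(\theta_0,V_0)$ be an instance, and let $V$ have sufficiently small residual. There is an instance $(\theta_V,V)$ with the same first environment and $\|\theta_V-\theta_0\|=\rho_{\theta_0}(V)$. If $m\ge3$ and $d\le2k+4$, an arbitrarily small further change to environments 2 and 3 makes this instance identifiable.

**Theorem 4.2 (Local Minimax Risk).** The flatness exponent $\alpha$ of an identifiable instance is rational and at least $1$. As $n\to\infty$,
$$
\mathcal R_n(\theta_0)=\Theta(n^{-1/\alpha}),
$$
with constants depending on $\theta_0$. A minimizer of the empirical residual attains this rate. If $m\ge3$ and $d\le2k+4$, the rate is unchanged when the supremum is restricted to identifiable instances.

See Appendix C.3 for both proofs.

## 5 Exact Rates with Two and Three Environments

Three environments give two covariance differences. Uniqueness of an isotropic subspace strongly restricts the canonical form of such a pair.

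**Proposition 5.1 (Error Bound for Two Forms).** Suppose that real quadratic forms $A,B$, on a space of dimension at most $d$, have a unique isotropic $k$-dimensional subspace $V_0$. Put $\beta=\max\{2,4\min(k,d-k-1)\}$. There is $C=C(A,B)$ such that every $k$-dimensional $V$ satisfies
$$
\operatorname{dist}(V,V_0)^\beta\le C\big(\|P_VAP_V\|+\|P_VBP_V\|\big).
$$

Neither form is assumed to be definite or nondegenerate. The following pair shows that the exponent is sharp.

**Construction 5.2 (Extremal Pair).** For $a\ge1$, take $v,y\in\mathbb R^a$, $z\in\mathbb R$, and a vector $h$ of any length, possibly zero. Define
$$
A=2\sum_{i=1}^av_iy_i+z^2,\qquad B=2\sum_{i=1}^{a-1}v_iy_{i+1}+y_1^2+\|h\|^2 .
$$

**Lemma 5.3 (Sharpness).** The space of $v$-coordinates is the only isotropic $a$-dimensional subspace of this pair. As $t\downarrow0$, there are $a$-dimensional subspaces at distance $\Theta(t)$ from it on which $A$ vanishes and $B$ has norm $\Theta(t^{4a})$.

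**Theorem 5.4 (Worst Exponents).** For all $1\le k<d$,
$$
\alpha_2(d,k)=2,\qquad\alpha_3(d,k)=\max\{2,\,4\min(k,d-k-1)\}.
$$

In particular, when $d\ge2k+1$, the slowest local minimax rate with three environments is $n^{-1/(4k)}$, however large $d$ is. The proofs occupy Appendices C.5–C.7.

**Related Work.** We draw on the algebraic treatment of stationary subspace analysis, on error bounds for quadratic problems, and on the rational index of context-free languages. Appendix B gives attributions and comparisons.

## 6 Conclusion

Identifiability gives every Gaussian SC instance a power-law rate, and the number of environments controls how bad the power can be. The worst exponent is constant with two environments and at most linear in $k$ with three. With four it can be $\exp(d^{2-o(1)})$, even under good conditioning and constant diversity. It remains open whether the largest $\log\alpha$ has order $d^2$, order $d^2/\log d$, or an order in between.

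## A Overview of Appendix

Appendix B discusses earlier work, and Appendix C contains the proofs.

**Logical status.** Apart from textbook facts, the proofs use four published results.

1. **Shortest words.** Theorem 3.1 is the lower bound in Pierre's estimate $\exp\Theta(s^2/\log s)$ for the rational index of any generator of the context-free languages. The Dyck language on two bracket pairs is such a generator. Rubtsov and Vyalyi (2015) restate both facts.
2. **Isolated zeros** (Gwoździewicz, 1999). If a real polynomial $F$ of degree at most $D$ in $N$ variables has an isolated zero at $0$, then $|F(x)|\ge c\|x\|^{(D-1)^N+1}$ near $0$, for some $c>0$.
3. **Semialgebraic growth** (van den Dries and Miller, 1996). A positive semialgebraic function on $(0,\varepsilon_0)$ is asymptotic at $0$ to $c\varepsilon^\nu$, with $c>0$ and $\nu\in\mathbb Q$.
4. **Pairs of real quadratic forms** (Thompson, 1991; Lancaster and Rodman, 2005). Their canonical form is stated in Appendix C.5.

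## B Additional Related Work and Positioning

### B.1 Invariant and stationary subspaces

Király et al. (2012) and Király and Larsen (2013) relate stationary projections to common isotropic subspaces and settle generic identifiability. The dimension count in Lemma 4.1 adapts that of Király and Larsen. Those results do not bound the degeneracy of an individual identifiable instance.

The rate of Zhou et al. (2026) concerns instances with $\alpha=1$. Recent minimax results for shared subspaces (Agterberg, 2026; Cai et al., 2026) treat other models under signal-strength conditions. The modulus argument behind Theorem 4.2 is classical (Donoho and Liu, 1991), and worst-case singular exponents have been determined for finite mixtures (Heinrich and Kahn, 2018). What is new here is the size of the exponent for invariant subspaces.

### B.2 Error bounds for quadratic forms

Jiang and Li (2019) prove an error bound of order $1/4$ for the trust region subproblem, which matches the case $k=1$ of Proposition 5.1. The Riccati literature studies uniqueness and stability for half-dimensional isotropic subspaces (Ran and Rodman, 1984; Lancaster and Rodman, 1995). The equal-sign condition on Jordan blocks in our proof comes from that theory. Proposition 5.1 covers all dimensions and singular pairs as well, and its extremal example lies outside the half-dimensional case.

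### B.3 Exponential flatness

The familiar chain $x_{i+1}=x_i^2$ gives exponent $2^{\Theta(d)}$ using $\Theta(d)$ quadrics. For $k=1$, no number of quadrics can exceed $2^{O(d)}$, by Gwoździewicz's bound. Theorem 3.5 uses only three forms and reaches $\exp(d^{2-o(1)})$.

Universality of quiver Grassmannians (Reineke, 2013; Ringel, 2018) suggests that three forms should be far more expressive than two. Construction 3.3 supplies the global real uniqueness and the linear dimension that we need. Writing a grammar as equations for its generating series goes back to Chomsky and Schützenberger.

## C Complete Proofs

We use one observation repeatedly. If $k\ge1$ and $V_0$ is the unique isotropic $k$-dimensional subspace, then it is the only isotropic subspace of dimension *at least* $k$, since a larger one would contain many of dimension $k$. After adding $k_0$ idle coordinates, $V_0\oplus\mathbb R^{k_0}$ is therefore the unique isotropic subspace of dimension $k+k_0$. To see this, project away the idle coordinates.

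### C.1 Proof of Lemma 3.2

Remove any empty transitions, which adds no states. Let $L_i,R_i$ ($i=1,2$) be the $0/1$ transition matrices of the opening and closing brackets, divided by $s$. Their norms are at most $1$. For a word $u$, let $M_u$ be the corresponding product. Let $P_{\rm in},P_{\rm out}$ be the coordinate projectors onto the initial and accepting states. Then $P_{\rm in}M_uP_{\rm out}$ is entrywise nonnegative, and it is nonzero exactly when $u$ is accepted.

Let $J$ be the cyclic shift and $\Delta=\operatorname{diag}(1,\dots,s)/s$. Consider the following equations in $s\times s$ matrices $\Theta,G$:
$$
\Theta J=J\Theta,\qquad\Theta\Delta=\Delta\Theta,\qquad G=\frac{\Theta^2}{16}\sum_{i=1}^2L_i(I+G)R_i(I+G),\qquad P_{\rm in}GP_{\rm out}=0. \tag{1}
$$

**Solutions in the unit ball.** Suppose that $\|\Theta\|,\|G\|\le1$. The first two equations say that $\Theta=tI$ with $|t|\le1$. On the unit ball, the right side of the third then has norm and Lipschitz constant at most $t^2/2$. It has a unique fixed point $G(t)$ there, and $\|G(t)\|\le t^2/2$.

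Every nonempty Dyck word factors uniquely as an opening bracket, a Dyck word, the matching closing bracket, and another Dyck word. Iterating from $G=0$ therefore gives
$$
G(t)=\sum_{u\text{ nonempty Dyck}}(t/4)^{|u|}M_u .
$$
All lengths are even, so all terms are entrywise nonnegative. Hence $P_{\rm in}G(t)P_{\rm out}\ne0$ for $t\ne0$, and the only solution of (1) in the unit ball is $\Theta=G=0$.

For $t\in[0,1]$, the matrix $P_{\rm in}G(t)P_{\rm out}$ is entrywise at most $t^\ell P_{\rm in}G(1)P_{\rm out}$. Its norm is thus at most $t^\ell$.

**Normal form.** Every expression in (1) can be computed from $Z_1=\Theta$ and $Z_2=G$ by a fixed number of operations of three kinds:

- linear combination, with constant matrices acting on the left;
- transposition;
- $(Z_i,Z_{i'})\mapsto\big((I+Z_i)^\top Z_{i'}\big)^\top$.

Indeed, right multiplication by a constant is left multiplication between two transpositions, and $Z_i^\top Z_{i'}=(I+Z_i)^\top Z_{i'}-Z_{i'}$.

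Give $Z$ one further block for the result of each operation. Each defining relation has the form $E_j(Z)=0$, with $A_j=D_j=0$ for the first kind and $A_j=0$ for the second. The four equations (1) become relations of the first kind. All coefficients have bounded norm and entries in $(16s)^{-1}\mathbb Z$.

Every block is a polynomial without constant term in $\Theta$, $G$ and their transposes. This proves part 1. For part 2, evaluate the blocks at $(tI,G(t))$. They have norm $O(t)$, and every relation holds exactly except the last equation of (1). ∎

### C.2 Proof of Lemma 3.4

We may assume $k_0=0$.

**The first two forms.** Let $V$ be isotropic for $Q_1$ and have dimension $k$. A vector of $V$ with $x=0$ has $y=0$. So $V$ is a graph $y=Ux$, and $U^\top U=I$.

Suppose that $V$ is also isotropic for $Q_2$. If $x$ lies in block $2q$, then $2qQ_1-Q_2=\sum_l(2q-l)\|y_l\|^2$ vanishes at $(x,Ux)$. Thus $Ux$ lies in block $2q$. These two blocks have equal dimension, so $U$ maps one onto the other. Being an isometry, it maps the remaining $x$-blocks into the remaining $y$-blocks. Descending in $l$ gives
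$$
y_l=O_lx_l\quad(l\ge1),\qquad(\tau,z,h)=(Tx_0,Zx_0,Wx_0),
$$
where each $O_l$ is orthogonal and $T^\top T+Z^\top Z+W^\top W=I$. Conversely, every such graph is isotropic for $Q_1$ and $Q_2$.

**The third form.** Put
$$
F_j=\begin{pmatrix}I+A_jZ\\D_jZ\end{pmatrix},\qquad F_j'=\begin{pmatrix}B_jZ\\-I\end{pmatrix},\qquad\text{so that}\quad F_j^\top F_j'=E_j(Z).
$$
In the $x$-coordinates, the matrix of $Q_3$ on $V$ has the following blocks and their transposes. All other blocks are zero.
$$
\begin{aligned}
(0,0)&:\ W^\top W+(I-T)^\top(I-T)-Z^\top Z, &\qquad(2j-1,2j)&:\ O_{2j-1}^\top O_{2j}-I,\\
(2j-1,0)&:\ (O_{2j-1}^\top-I)F_j, &(2j,0)&:\ (O_{2j}^\top+I)F_j'.
\end{aligned}
$$

Suppose that they all vanish. Then $O_{2j-1}=O_{2j}$, and the transpose of this orthogonal matrix fixes $F_j$ and negates $F_j'$. Hence $E_j(Z)=-E_j(Z)=0$. Since $\|Z\|\le1$, Lemma 3.2 gives $Z=0$. The $(0,0)$ block then forces $W=0$ and $T=I$. The other blocks force $O_l=\operatorname{diag}(I,-I)$ for all $l\ge1$. These values do make every block vanish. They define the unique $V_0$, which contains $w$.

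**The flat curve.** Choose $t_0\le1/2$ so that $Z=Z(t)$ satisfies $\|Z\|\le1$ and $\|A_jZ\|\le1/2$ for $t\le t_0$. With $S=Z^\top Z$, set
$$
T=I-S,\qquad W=\begin{pmatrix}(S-S^2)^{1/2}\\0\end{pmatrix},\qquad O_{2j-1}=O_{2j}=2\Pi_j-I,
$$
where $\Pi_j$ is the projector onto the range of $F_j$. Since $(I-S)^2+S+(S-S^2)=I$, these matrices define an isometry $U(t)$. Let $V(t)$ be its graph. Then $V(0)=V_0$.

All the displayed blocks vanish except those in position $(2j,0)$, which equal
$$
2\Pi_jF_j'=2F_j(F_j^\top F_j)^{-1}E_j(Z).
$$
The least singular value of $F_j$ is at least $1/2$, so this block has norm at most $4t^\ell$. The map $x\mapsto(x,Ux)/\sqrt2$ is an isometry onto $V(t)$, and the residual bound follows.

The projector onto the graph of an isometry $U$ is
$$
\frac12\begin{pmatrix}I&U^\top\\U&UU^\top\end{pmatrix}.
$$
Thus $\operatorname{dist}(V(t),V_0)^2\ge\frac12\|Z(t)\|_F^2\ge st^2/2$. The $z$-component of $P_{V(t)}w$ is $Z(t)(I+T)e_1/4$. Its norm is at least $t/4$, because $T\succeq0$ and the top block of $Z(t)$ is $tI$. The $z$-component of $w$ is zero. ∎

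### C.3 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* For each $e\ge2$, subtract $\tilde P_V(\mu_e-\mu_1)$ from $\mu_e$ and $\tilde P_V(\Gamma_e-\Gamma_1)\tilde P_V$ from $\Gamma_e$. This makes $V$ invariant and moves the parameter by exactly $\rho_{\theta_0}(V)$. The remaining requirements of Definition 2.1 are open conditions.

For the second claim, consider the differences from environment 1 in $\mathbb EX$, $\operatorname{Cov}(X,Y)$ and $\operatorname{Cov}(X)$, for environments 2 and 3. The differences that keep $V$ invariant form a linear space $\mathcal L$.

For $j\ge1$, the subspaces $V'$ with $\dim(V\cap V')=k-j$ form a semialgebraic set of dimension at most $j(k-j)+j(d-k)=j(d-j)$. Fix such a $V'$ and take a basis adapted to $V\cap V'$, $V$ and $V'$. In each of the two environments, invariance of $V'$ sets $2j$ further vector entries and $j(2k-j+1)/2$ further symmetric matrix entries to zero. This gives $j(2k-j+5)$ independent linear conditions on $\mathcal L$.

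When $d\le2k+4$, this number exceeds $j(d-j)$. The parameters that admit a second invariant subspace therefore lie in a semialgebraic subset of $\mathcal L$ of smaller dimension. Its complement is dense. ∎

*Proof of Theorem 4.2.* Write $\rho=\rho_{\theta_0}$ and
$$
\varphi(\varepsilon)=\max\{\operatorname{dist}(V,V_0):\rho(V)\le\varepsilon\}.
$$
This function is semialgebraic. It tends to $0$ with $\varepsilon$, by compactness and identifiability. It is at least $c\varepsilon$ for small $\varepsilon$, because $\rho$ is Lipschitz. Hence $\varphi(\varepsilon)\sim c'\varepsilon^\nu$ for a rational $\nu\in(0,1]$. It follows that $\alpha=1/\nu$ and that $\operatorname{dist}(V,V_0)\le C\rho(V)^{1/\alpha}$ for all $V$.

**Upper bound.** Let $\hat\theta$ consist of the sample means and covariances, and let $\hat V$ minimize $\rho_{\hat\theta}$. The residual is Lipschitz in $\theta$, uniformly in $V$. Therefore
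$$
\rho(\hat V)\le\rho_{\hat\theta}(V_0)+C\|\hat\theta-\theta_0\|\le2C\|\hat\theta-\theta_0\|.
$$
For every $(\theta,V)$ in the supremum, $\mathbb E_\theta\|\hat\theta-\theta_0\|^2\le C/n$ and $\rho(V)\le Cn^{-1/2}$. The triangle inequality and Jensen's inequality give risk $O(n^{-1/\alpha})$.

**Lower bound.** When all covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$, the laws of the data satisfy
$$
\mathrm{KL}(\mathbb P_\theta^n\,\|\,\mathbb P_{\theta_0}^n)\le Cn\|\theta-\theta_0\|^2, \tag{2}
$$
with $C$ depending only on that subset. Choose $V$ attaining $\varphi(\delta/\sqrt n)$ for a small constant $\delta$, and apply Lemma 4.1. Use the identifiable version when it is available. By (2) and Pinsker's inequality, the two laws are within $1/2$ in total variation. Le Cam's two-point bound gives risk $\Omega(\varphi(\delta/\sqrt n)^2)=\Omega(n^{-1/\alpha})$. ∎

### C.4 Proofs of Theorems 3.5 and 3.6

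*Proof of Theorem 3.5.* Set $s=\lfloor p/(4q+r+2)\rfloor$, and choose $k_0\ge0$ and $s'\ge s$ to obtain the prescribed $k$ and $d$. Apply Constructions 3.3 and 2.4 to the automaton of Theorem 3.1. If $m>4$, repeat an environment. Letting $t\downarrow0$ in Lemma 3.4 gives $\alpha\ge\ell$.

For the upper bound, write subspaces near $V_0$ as graphs over $V_0$. In these $k(d-k)$ coordinates, $\rho^2$ is comparable to a sum of squares of polynomials of degree at most two. This sum has an isolated zero at the origin. Gwoździewicz's theorem gives $2\alpha\le3^{k(d-k)}+1$. ∎

*Proof of Theorem 3.6.* Use the same $\theta_0$, now with $s=\Theta(d)$. The forms have bounded norms, so $b$ can be an absolute constant. All entries of $\theta_0$ lie in $(16bs)^{-1}\mathbb Z$, which proves (b).

Let $V_1=V(t_0)$. Lemma 4.1 gives an identifiable instance $(\theta_1,V_1)$ with $\|\theta_1-\theta_0\|\le C\sqrt s\,2^{-\ell}$. This proves the eigenvalue bounds in (a). The first environment is unchanged, so the predictors are $w$ and $P_{V_1}w$. Lemma 3.4 then gives (c). For $n\le2^\ell$, the bound (2) is at most $Cs2^{-\ell}=o(1)$, which gives (d).

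It remains to bound $\gamma$. Let $P$ be the projector onto $V_0$ or $V_1$. Both subspaces are isotropic for $Q_1$, so environment 2 is also unchanged before the final perturbation in Lemma 4.1. The conditional means of $(I-P)X$ given $PX$ in environments 2 and 1 differ by $Q_1PX/b$. Bounding the maximum over coordinates below by the average,
$$
\gamma^2\ge\frac{\|Q_1P\|_F^2}{b^2(d-k)}=\frac{(4q+1)s}{b^2(d-k)}=\Omega(1).
$$
The final perturbation can be arbitrarily small, so the bound persists. ∎

### C.5 Proof of Proposition 5.1

By compactness, it suffices to work near $V_0$. Invertible changes of coordinates, and invertible linear recombinations of $A$ and $B$, change both sides by bounded factors.

**Canonical form.** After such changes, the pair is a direct sum of blocks of three kinds. The recombination is used to remove infinite eigenvalues.

- *Singular blocks:* $A=2\sum_{i\le j}u_iu_i'$ and $B=2\sum_{i\le j}u_{i+1}u_i'$ on $\mathbb R^{j+1}\times\mathbb R^j$, with $j\ge0$.
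- *Real blocks of size $j$:* on $\mathbb R^j$, with eigenvalue $\lambda\in\mathbb R$ and sign $\sigma=\pm1$,
$$
A=\sigma\sum_{i+i'=j+1}x_ix_{i'},\qquad B=\lambda A+\sigma\sum_{i+i'=j}x_ix_{i'} .
$$
- *Complex blocks of size $j$:* the same expressions on $\mathbb C^j$, with $\operatorname{Im}\lambda>0$ and $\sigma=1$, plus their complex conjugates.

For even size $j=2a$, put $y_i=x_{a+1-i}$ and $v_i=\sigma x_{a+i}$. The expressions become
$$
A=2v^\top y,\qquad B=\lambda A+2y^\top Nv+\sigma y_1^2, \tag{3}
$$
where $Ne_i=e_{i+1}$ for $i<a$ and $Ne_a=0$.

**Step 1: Which blocks occur.** Negating one block preserves both forms, so it preserves $V_0$. Thus $V_0$ is the direct sum of its intersections with the blocks. Uniqueness now gives:

> (∗) In any sum of some of the blocks, the part of $V_0$ lying there is the only isotropic subspace of at least its dimension.

In a singular block, $A$ has rank $2j$, so isotropic subspaces have dimension at most $j+1$. The part of $V_0$ is therefore the $u$-space. In an even block, $A$ is nondegenerate, so the part of $V_0$ is the half-dimensional $v$-space.

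Consider a block of odd size $2a+1$. In the real case, isotropic subspaces have dimension at most $a$. In the complex case they have real dimension at most $2a$. Indeed, one of real dimension $2a+1$ would be its own $A$-orthogonal complement, hence invariant under $A^{-1}B$. This is impossible, because $A^{-1}B$ has no real eigenvalue.

The spans of the first $a$ and of the last $a$ coordinates both attain these bounds. So (∗) forces $a=0$, and the block contributes nothing to $V_0$.

Let $R$ be the sum of the blocks of size one, with forms $A_R,B_R$. By (∗), it contains no nonzero isotropic vector. For real $\lambda$, write $R=R_\lambda\oplus R_\lambda'$, where $R_\lambda$ collects the blocks with eigenvalue $\lambda$. Since $B_R=\lambda A_R$ on $R_\lambda$, the form $A_R$ is definite there. On $R_\lambda'$, the form $B_R-\lambda A_R$ is nondegenerate.

**Step 2: Sign conditions.** Setting $y_2=\dots=y_a=0$ in (3) leaves a block of size two, with $v_2,\dots,v_a$ idle. So (∗) remains true when even blocks are shortened to size two. We use this to prove two claims.

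*(i) If a real $\lambda$ has an even block, then all its even blocks have the same sign $\sigma$, and $\sigma(B_R-\lambda A_R)$ is positive definite on $R_\lambda'$.*

Two blocks $(v,y)$ and $(v',y')$ of opposite signs would contain the additional isotropic plane $\{v'=-v,\ y'=y\}$.

Next suppose that $\sigma(B_R-\lambda A_R)(z)<0$ for some $z\in R$. Choose $y\neq0$ with $\sigma y^2=-(B_R-\lambda A_R)(z)$, and set $v=-A_R(z)/(2y)$. Then $(v,y,z)$ spans an additional isotropic line. Both cases contradict (∗). Nondegeneracy on $R_\lambda'$ turns semidefiniteness into definiteness.

*(ii) If a nonreal $\lambda$ has an even block, then it has only one, and $R=0$.*

Two such blocks would contain the additional isotropic subspace $\{v'=\mathrm iv,\ y'=\mathrm iy\}$.

If $R\ne0$, the complex symmetric matrix $M=B_R-\bar\lambda A_R$ is nonzero. Choose $\zeta\in R\otimes\mathbb C$ with $\zeta^\top M\zeta=-1$. On the sum of the block and $R$, the real forms $A,B$ satisfy
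$$
B-\bar\lambda A=2(\lambda-\bar\lambda)vy+y^2+\bar y^2+z^\top Mz .
$$
Substitute the real vector $z=\zeta\bar y+\bar\zeta y$. The $\bar y^2$ terms cancel, leaving $y\,[2(\lambda-\bar\lambda)v+c_1y+c_2\bar y]$ for constants $c_1,c_2$. Choose $v$ to make the bracket vanish. As $y$ ranges over $\mathbb C$, we obtain a real plane on which $B-\bar\lambda A=0$, and hence $A=B=0$. This contradicts (∗).

**Step 3: Weighted equations.** In Steps 3–5, assume that there are no singular blocks. Subspaces near $V_0$ are then graphs $y=Sv$, $z=Zv$, with $z\in R$.

Treat the coordinates of a complex even block and their conjugates as two blocks, with eigenvalues $\lambda$ and $\bar\lambda$. Then $(S,Z)$ ranges over a real vector space, in which conjugating both indices conjugates an entry of $S$. By (ii), $Z$ is absent if such blocks occur.

The Gram matrices of the two forms on the graph are
$$
\begin{aligned}
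M_A&=S+S^\top+Z^\top A_RZ,\\
M_B&=\Lambda S+S^\top\Lambda+N^\top S+S^\top N+S^\top KS+Z^\top B_RZ .
\end{aligned}
$$
Here $\Lambda$, $N$ and $K$ are block diagonal, with blocks $\lambda I$, the shift, and $\sigma e_1e_1^\top$ respectively.

If $p$ is the $i$th index of its block, write $\lambda_p$ for its eigenvalue and set $\omega_p=2i-1$. Give $S_{pq}$ weight $\omega_p+\omega_q$. In column $q$ of $Z$, give the coordinates in $R_{\lambda_q}$ weight $\omega_q$ and the other coordinates weight $\omega_q+1$.

When $\lambda_p\ne\lambda_q$, use the $(p,q)$ entries of $M_A$ and $M_B$ as equations. No block of $R$ lies in both $R_{\lambda_p}$ and $R_{\lambda_q}$. So the parts of lowest weight, which is $\omega_p+\omega_q$, are
$$
S_{pq}+S_{qp},\qquad\lambda_pS_{pq}+\lambda_qS_{qp}. \tag{4}
$$
When $\lambda_p=\lambda_q=\lambda$, use the entries of $M_A$ and $M_B-\lambda M_A$. Their lowest weights are $\omega_p+\omega_q$ and $\omega_p+\omega_q+2$.

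**Step 4: The lowest-weight parts vanish together only at zero.** Suppose that they all vanish. By (4), $S$ has no entries between different eigenvalues. Restrict $S,N,K$ to the indices of one eigenvalue $\lambda$. Let $Z_0,Z_1$ be the $R_\lambda$ and $R_\lambda'$ parts of the corresponding columns of $Z$. The remaining equations are
$$
S+S^\top+Z_0^\top A_RZ_0=0, \tag{5}
$$
$$
N^\top S+S^\top N+S^\top KS+Z_1^\top(B_R-\lambda A_R)Z_1=0. \tag{6}
$$

We show by induction on $j$ that $S,S^\top,Z_0,Z_1$ vanish on $\ker N^j$. The case $j=0$ is trivial. Let $u\in\ker N^{j+1}$, so that $S^\top Nu=0$. Evaluating (6) at $(u,u)$ gives
$$
(Su)^\top K(Su)+(Z_1u)^\top(B_R-\lambda A_R)(Z_1u)=0 .
$$
Hence $KSu=0$ and $Z_1u=0$. For real $\lambda$ this follows from (i). For nonreal $\lambda$, the left side is a single square by (ii).

Applying (6) to $u$ now gives $N^\top Su=0$. Since $\ker N^\top\cap\ker K=0$, we get $Su=0$. Evaluating (5) at $(u,u)$ gives $Z_0u=0$, because $A_R$ is definite on $R_\lambda$. Applying (5) to $u$ gives $S^\top u=0$. This completes the induction. As $N$ is nilpotent, $S=0$ and $Z=0$.

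**Step 5: Scaling.** Let $2a$ be the largest size of an even block. The lowest weight of each equation is at most $4a$. For $(S,Z)\ne0$, let $t$ be the maximum of $|\xi|^{1/\mathrm{weight}(\xi)}$ over its entries $\xi$.

Dividing each entry by $t^{\mathrm{weight}(\xi)}$ gives a point in a fixed compact set that excludes zero. By Step 4, at every point of this set some lowest-weight part has modulus at least a constant $c>0$. Terms of higher weight carry an extra factor $O(t)$. For small $t$, therefore,
$$
\|M_A\|+\|M_B\|\ge c't^{4a}.
$$
All variable weights are at least $1$, and they are at least $2$ if $R=0$. The error bound thus holds with exponent $4a$, and with exponent $2a$ if $R=0$.

**Step 6: Singular blocks.** In general, let $u,u'$ collect the coordinates of the singular blocks, and let $H'$ be the sum of the other blocks. Then $V_0$ is the sum of the $u$-space and a subspace $V_0'\subset H'$. A nearby subspace consists of the vectors
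$$
(u,\ \ Z_1u+Z_3v,\ \ v+Z_2u+Z_4v),\qquad v\in V_0',
$$
where $Z_2,Z_4$ map into a fixed complement of $V_0'$ in $H'$. Let $\varepsilon$ be the largest modulus of an entry of its two Gram matrices.

The $vv$ blocks of these matrices are the Gram matrices of the graph of $Z_4$ in $H'$. By (∗), Step 5 applies and bounds $Z_4$. If $V_0'=0$, then $Z_4$ is absent.

Put $t=\max(\|Z_1\|^{1/2},\|Z_2\|,\|Z_3\|)$, and suppose that $0<t\le1$ and $\|Z_4\|\le1$. Replace $(Z_1,Z_2,Z_3)$ by $(Z_1/t^2,Z_2/t,Z_3/t)$. This divides the $uu$ blocks by $t^2$ and the $uv$ blocks by $t$, and leaves the $vv$ blocks unchanged. The new point lies in a fixed compact set that excludes zero. By uniqueness of $V_0$, the Gram matrices do not both vanish anywhere on that set. Hence $\varepsilon/t^2\ge c$, and $Z_1,Z_2,Z_3$ are all $O(\sqrt\varepsilon)$.

If there is no even block, the exponent is therefore at most $2$. Otherwise $a\le k$ and $a+\dim R\le d-k$. When $R\ne0$, the exponent is at most $4a\le4\min(k,d-k-1)$. When $R=0$, it is at most $2a\le2\min(k,d-k)\le\beta$. ∎

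### C.6 Proof of Lemma 5.3

Let $V_0$ be the $v$-space. For $t>0$, define
$$
g_t:\quad v_i\mapsto t^{1-2i}v_i,\qquad y_i\mapsto t^{2i-1}y_i,\qquad z\mapsto z,\qquad h\mapsto th .
$$
Then $A\circ g_t=A$ and $B\circ g_t=t^2B$.

**Uniqueness.** A subspace fixed by every $g_t$ is the sum of its intersections with the weight spaces. The weight spaces of $z$ and of $(y_1,h)$ contain no nonzero isotropic vector. The others are the coordinate axes
$$
v_1,\ y_2,\ v_2,\ y_3,\ \dots,\ y_a,\ v_a .
$$
Consecutive axes in this list are paired by $A$ or $B$. The only choice of $a$ axes with no two consecutive is $v_1,\dots,v_a$. So $V_0$ is the only fixed isotropic $a$-dimensional subspace.

Now let $V$ be any isotropic $a$-dimensional subspace. Decompose its Plücker vector by weight under $g_t$. The lowest and highest components represent the limits of $g_tV$ as $t\to0$ and as $t\to\infty$. Both limits are isotropic and fixed, so both equal $V_0$. The lowest and highest weights therefore coincide, and $V=V_0$.

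**The flat curve.** Consider the Butterworth polynomial
$$
f(u)=\prod_{j=1}^a\Big(u^2+2u\sin\tfrac{(2j-1)\pi}{4a}+1\Big).
$$
It has positive coefficients and satisfies $f(u)f(-u)=u^{4a}+1$. Write $f(u)=p(u^2)+u\,\zeta(u^2)$. Then $p$ is monic of degree $a$, the polynomial $\zeta$ has degree exactly $a-1$, and
$$
p(x)^2-x\zeta(x)^2=x^{2a}+1 .
$$
By this identity, the numerator of
$$
S(x,x')=\frac{x'\zeta(x)\zeta(x')+1+(xx')^a-p(x)p(x')}{x-x'}
$$
vanishes at $x=x'$. So $S(x,x')$ is a polynomial of degree less than $a$ in each variable.

Put $\mathbf v(x)=(x^{a-1},\dots,x,1)^\top$. Define a matrix $S$ and a vector $\zeta$ by $S(x,x')=\mathbf v(x)^\top S\mathbf v(x')$ and $\zeta(x)=\zeta^\top\mathbf v(x)$. Then $\zeta_1>0$. Comparing leading coefficients in $x$ gives
$$
\xi(x'):=e_1^\top S\mathbf v(x')=(x')^a-p(x').
$$
The shift matrix satisfies $N\mathbf v(x)=x\mathbf v(x)-x^ae_1$.

Let $V$ be the graph $y=Sv$, $z=\zeta^\top v$, $h=0$. At the pair $(\mathbf v(x),\mathbf v(x'))$, the bilinear forms of $A$ and $B$ on $V$ equal, respectively,
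$$
S(x,x')+S(x',x)+\zeta(x)\zeta(x')=0,
$$
$$
xS(x,x')+x'S(x',x)-x^a\xi(x')-(x')^a\xi(x)+\xi(x)\xi(x')=1 .
$$
In the second line, the first two terms sum to $1+(xx')^a-p(x)p(x')$, and the last three sum to $p(x)p(x')-(xx')^a$. The vectors $\mathbf v(x)$ span $\mathbb R^a$. Hence $A=0$ and $B=v_a^2$ on $V$.

The subspace $g_tV$ is the graph with coefficients $t^{2i+2j-2}S_{ij}$ and $t^{2j-1}\zeta_j$. Since $\zeta_1>0$, its distance from $V_0$ is $\Theta(t)$. On it, $A=0$ and $B=t^{4a}v_a^2$. ∎

### C.7 Proof of Theorem 5.4

**Removing the linear conditions.** Let $(\theta_0,V_0)$ be identifiable. The law of $Y$ is common to all environments. Let $H\supset V_0$ be the orthogonal complement of all differences in $\mathbb E_eX$ and $\operatorname{Cov}_e(X,Y)$. Up to constant factors, $\rho(V)$ equals
$$
\|P_{H^\perp}P_V\|+\sum_{e\ge2}\big\|P_V\big(\operatorname{Cov}_e(X)-\operatorname{Cov}_1(X)\big)P_V\big\| .
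$$
For $V$ near $V_0$, the subspace $V'=P_HV$ has dimension $k$ and satisfies $\operatorname{dist}(V,V')\le C\rho(V)$. Since $\rho$ is Lipschitz, also $\rho(V')\le C\rho(V)$. It therefore suffices to prove the upper bounds for subspaces of $H$. There, $V_0$ is the unique isotropic $k$-dimensional subspace of the $m-1$ restricted covariance differences.

**Two environments.** Split $H$ into the positive, negative and null eigenspaces of the single form $A$. Negating one of these spaces preserves $A$, so $V_0$ splits accordingly. It meets the two definite spaces trivially, so $V_0\subset\ker A$. By maximality, $V_0=\ker A$ and $A$ is semidefinite. Therefore
$$
\|P_VAP_V\|_F\ge c\,|\operatorname{tr}(P_VA)|\ge c'\operatorname{dist}(V,V_0)^2,
$$
and $\alpha\le2$. Construction 2.4 with $Q_1=I-P_{V_0}$ gives equality, because $\operatorname{tr}(P_VQ_1)=\frac12\operatorname{dist}(V,V_0)^2$.

**Three environments.** Proposition 5.1 gives the upper bound. If $d-k=1$, repeat an environment of the preceding example. Otherwise, put $a=\min(k,d-k-1)$. Use Construction 5.2 with $h\in\mathbb R^{d-k-a-1}$, add $k-a$ idle coordinates, and apply Construction 2.4. By Lemma 5.3, the resulting instance is identifiable and has $\alpha\ge4a$. ∎

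**Limitations.** These are worst-case results for Gaussian instances with known $k$, and they make no claim about typical data. The constants in Theorem 4.2 and Proposition 5.1 depend on the instance, so neither gives a sample bound that is uniform in $d$. When $m=2$ or $d>2k+4$, the nearby instances used in the local minimax lower bound need not themselves be identifiable.
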